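# Provable Selection of Well-Conditioned Index Sets under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated method of Li and Lin for low rank optimization needs two disjoint well-conditioned $r\times r$ submatrices of a matrix $U\in\mathbb R^{n\times r}$. They left open how to find them. We solve this problem, and its extension to an arbitrary matroid constraint, up to the sharp leverage threshold. Suppose that the leverage scores of $U$ lie in $1-\varepsilon$ times the independence polytope of a matroid on the rows. We give a deterministic algorithm that finds, in $\mathrm{poly}(n,1/\varepsilon)$ operations, an independent set $S$ of $r$ rows with
$$\sigma_r(U_S)\ge(2r)^{-\mathrm{poly}(1/\varepsilon)}\,\sigma_r(U)/\sqrt n .$$
In particular, it finds $k$ disjoint polynomially conditioned submatrices when all leverage scores are at most $(1-\varepsilon)/k$. For general matroid constraints, a loss of $r^{\Omega(1/\varepsilon)}$ is unavoidable, and the loss is exponential at $\varepsilon=0$.

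## 1 Introduction

Well-conditioned square submatrices are used in low rank approximation, interpolation and experimental design. Given $U\in\mathbb R^{n\times r}$ of rank $r$ and a matroid $\mathcal M$ on its rows, we study the problem
$$\max_S\ \sigma_r(U_S)\quad \text{s.t.}\quad |S|=r,\quad S\text{ independent in }\mathcal M. \tag{1.1}$$
Without the matroid, a greedy algorithm attains $\sigma_r(U)/\sqrt{r(n-r+1)}$ [2].

Li and Lin [1] met a constrained case when accelerating the minimization of $f(UU^T)$. Their method alternates between two index sets, and its rate is governed by
$$\min\{\sigma_r(U_{S^1}),\sigma_r(U_{S^2})\},\qquad S^1\cap S^2=\emptyset,\quad |S^1|=|S^2|=r. \tag{1.2}$$
Maximizing (1.2) is problem (1.1) for $\mathrm{diag}(U,U)$ and a partition matroid. In [1, Section 3.1] they posed the selection of both sets as a challenge for theoretical computer science.

Selecting one set after the other can fail. Let $U$ be the incidence matrix of a complete graph with one column deleted. A star is a basis of maximum volume, and the remaining rows do not span.

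The natural condition for (1.1) involves the leverage scores $\ell_i=(U(U^TU)^{-1}U^T)_{ii}$ and the rank function of $\mathcal M$:
$$\sum_{i\in A}\ell_i\le(1-\varepsilon)\,\mathrm{rk}(A)\qquad\text{for all sets of rows }A. \tag{1.3}$$
For (1.2), it says that $\ell_i\le(1-\varepsilon)/2$. At $\varepsilon=0$, the matroid intersection theorem [3] gives a nonsingular $U_S$, but does not control its conditioning. Beyond this threshold there may be no solution: $2r-1$ rows of leverage $r/(2r-1)$ cannot contain two disjoint bases. We obtain polynomial conditioning in polynomial time for every fixed $\varepsilon>0$.

### 1.1 Related Work

Earlier results fall into two groups.

(1) *Spectral partition theorems.* Let $\delta=\max_i\ell_i$. For small $\delta$, the solution of the Kadison–Singer problem [4] splits the rows into two parts that both have smallest singular value $\Omega(\sigma_r(U))$. Bownik, Casazza, Marcus and Speegle [5] extended this to $\delta<1/4$; see also Leake and Ravichandran [6]. These are existence theorems. Polynomial time algorithms were found recently [7, 8, 9, 10], and the constant $3.37$ of [9] covers $\delta<0.088$. Rounding by matrix concentration [11] allows any matroid, but Chernoff bounds for the smallest eigenvalue need a slack of order $\log r$.

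(2) *Determinant maximization.* The determinant can be approximated within $r^{O(r)}$ under any matroid constraint [13], following work on partition constraints [12]. This gives only an exponentially small bound on $\sigma_r$. The smallest eigenvalue can be approximated well in polynomial time when $r$ is constant [14].

Our method borrows several ideas. Its weights are a regularized version of the scatter estimators of Maronna and Tyler [15, 16]. Reweighting rows to cap their leverage appears in [17], and our contraction argument is the one used for Lewis weights [18]. Counting dimensions against a chain of tight sets is standard in iterative rounding [19]. Walking toward an integral point while controlling a spectral potential is the pattern of [7, 8, 9, 10]. The new ingredient is a curvature estimate that holds with arbitrarily small slack.

### 1.2 Our Contributions

1. We prove a spectral rounding theorem for all matroids (Theorem 2). Let $\|v_i\|\le1$, and let $x$ be a point of the matroid polytope with $\sum_ix_iv_iv_i^T\succeq(1+\varepsilon)I$. In deterministic polynomial time we find an independent set $J$ with $\sum_{i\in J}v_iv_i^T\succeq(2n)^{-O(\varepsilon^{-9})}I$.
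2. Under (1.3), we find a solution of (1.1) with $\sigma_r(U_S)\ge(2r)^{-O(\varepsilon^{-9})}\sigma_r(U)/\sqrt n$ (Theorem 3). This answers the question of [1] for every fixed $\delta<1/2$, and its analogue for $k$ sets for every fixed $\delta<1/k$.
3. We show that the exponent in these two theorems must be $\Omega(1/\varepsilon)$, regardless of running time (Theorem 6). We do not determine the optimal power of $1/\varepsilon$.

### 1.3 Notations and Assumptions

We write $U_S$ for the rows of $U$ indexed by $S$, and $x(A)=\sum_{i\in A}x_i$. The letter $C$ denotes an absolute constant that may change between statements. The matroid polytope is
$$\mathcal P=\{x\ge0:\ x(A)\le\mathrm{rk}(A)\text{ for all }A\}.$$
For $x\in\mathcal P$, put
$$J=\{i:x_i=1\},\qquad F=\{i:0<x_i<1\},\qquad X=x(F).$$
The set $J$ is independent. Running time counts real arithmetic operations and calls to an independence oracle.

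#### 1.3.1 Assumptions

In Sections 2–4, we have $0<\varepsilon\le1/4$, vectors $v_1,\dots,v_n\in\mathbb R^r$ with $0<\|v_i\|\le1$, and a point $x^0\in\mathcal P$ with
$$\sum_{i=1}^nx_i^0v_iv_i^T\succeq(1+4\varepsilon)I. \tag{1.4}$$

#### 1.3.2 Faces of the matroid polytope

We use the following standard facts [19]. A set $A$ is *tight* if $x(A)=\mathrm{rk}(A)$. The equations of all tight sets are spanned by those of a maximal chain of tight sets. Intersecting the successive differences of this chain with $F$ partitions $F$ into nonempty *layers* and a possibly empty *remainder*. Each layer $L$ has a positive integer mass $x(L)$, and hence at least two elements.

The smallest face containing $x$ has direction space
$$\mathcal T(x)=\{d\in\mathbb R^F:\ d(L)=0\text{ for every layer }L\}.$$
The layers, and the longest feasible step in a given direction, can be computed in polynomial time by submodular function minimization [20].

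## 2 The Negative Curvature of the Potential

We give each fractional vector a capacity slightly below $x_i$, and choose weights so that its leverage is essentially at most this capacity. The capacity is strictly convex in $x_i$, so spreading $x_i$ toward $0$ and $1$ releases capacity on average. Define
$$h(x)=\sqrt{1-x}-(1-x),\qquad c(x)=(1-\varepsilon)x-\varepsilon h(x).$$
With $s=1-x$, we have $0\le h(x)\le x/2$ and
$$c(x)=x\Big(1-2\varepsilon+\frac{\varepsilon}{1+\sqrt s}\Big),\qquad c'(x)=1-2\varepsilon+\frac{\varepsilon}{2\sqrt s},\qquad c''(x)=\frac{\varepsilon}{4s^{3/2}}.$$
These formulas give
$$\tfrac x2\le(1-\tfrac32\varepsilon)x\le c(x)\le(1-\varepsilon)x,\qquad c''\ge\tfrac\varepsilon4\max\{1,(c')^2\}, \tag{2.1}$$
$$c'\le6s\,c''\ \text{ if }s\le\varepsilon^2,\qquad 0<c'\le1\ \text{ if }x\le\tfrac34. \tag{2.2}$$

We do not optimize constants. Fix $a_0=10^{-5}$ and
$$\tau=a_0\varepsilon^3,\qquad\gamma=a_0^2\varepsilon^5,\qquad\Gamma=\varepsilon/\gamma^2,$$
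$$\Psi_{\max}=\log r+\Gamma\log(1+n)+2,\qquad\zeta=\frac{\varepsilon}{4(\Psi_{\max}+1)},\qquad\psi(b)=(\varepsilon+b)^{1-\zeta}.$$
For $Z\succ0$, let
$$\Theta_x(Z)=\frac1\varepsilon\sum_{i\in J}v_iv_i^T+\sum_{i\in F}\frac{c(x_i)}{\psi(v_i^TZ^{-1}v_i)}\,v_iv_i^T.$$
Every coefficient here is at most $1/\varepsilon$.

**Lemma 1.** *If the vectors with $x_i>0$ span $\mathbb R^r$, then $\Theta_x$ has a unique fixed point $M(x)\succ0$. If $\Theta_x(Z)\succeq aZ$ for some $Z\succ0$ and $0<a\le1$, then these vectors span and $M(x)\succeq a^{1/\zeta}Z$.*

The proof is in Appendix A. Our potential is
$$\Psi(x)=\log\operatorname{tr}M(x)^{-1}+\Gamma\log\Big(1+\sum_{i\in F}h(x_i)\Big). \tag{2.3}$$
Both $M$ and $\Psi$ are smooth in the fractional coordinates (Section 2.1).

For the rest of this section, fix $x$ with $\Psi(x)\le\Psi_{\max}$. Unmarked sums run over $F$. For $i\in F$, put $c_i=c(x_i)$ and
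$$b_i=v_i^TM^{-1}v_i,\quad u_i=\frac{M^{-1/2}v_i}{\sqrt{b_i}},\quad w_i=\frac{c_i}{\psi(b_i)},\quad\beta_i=\frac{b_i}{\psi(b_i)},\quad\pi_i=\frac{b_i\psi'(b_i)}{\psi(b_i)}.$$
Then $\|u_i\|=1$ and $0<\pi_i\le1-\zeta$. The leverage of the $i$th weighted vector is $\alpha_i=w_ib_i=\beta_ic_i$. Since $b_i\le e^{\Psi_{\max}}$, we have $\beta_i\le(\varepsilon+b_i)^\zeta\le e^{\varepsilon/4}$. Therefore
$$\beta_i\le1+\tfrac\varepsilon2,\qquad\alpha_i\le(1-\tfrac\varepsilon2)x_i,\qquad P:=\sum\alpha_iu_iu_i^T\preceq I. \tag{2.4}$$

Let $\Omega=M^{-1}/\operatorname{tr}M^{-1}$. The linear map $Z\mapsto\sum\alpha_i\pi_i(u_i^TZu_i)u_iu_i^T$ preserves the positive semidefinite cone, and on that cone it multiplies the trace by at most $1-\zeta$. Its Neumann series gives a matrix $N\succeq0$ with
$$N=\Omega+\sum\alpha_i\pi_i\lambda_iu_iu_i^T,\qquad\lambda_i=u_i^TNu_i. \tag{2.5}$$
Finally, put $\nu=\gamma^{-2}/(1+\sum h(x_i))$. We first compute the second derivative of $\Psi$ along a curve.

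**Lemma 2.** *Let $d,e\in\mathbb R^F$ with $\sum e_i=0$. Let dots denote derivatives at $t=0$ along $x+td+t^2e/2$. Put*
$$Y=M^{-1/2}\dot MM^{-1/2},\qquad y_i=u_i^TYu_i,\qquad\xi_i=\beta_i\dot c_i+\alpha_i\pi_iy_i.$$
*Then $Y=\sum\xi_iu_iu_i^T$ and $\ddot\Psi\le H-G$, where*
$$H=2\operatorname{tr}(NY^2)-2\sum\pi_i\lambda_iy_i\xi_i,\qquad G=\sum(\beta_i\lambda_i+\nu)\,\ddot c_i.$$

*Proof.* Let $Y_2=M^{-1/2}\ddot MM^{-1/2}=\sum b_i\ddot w_iu_iu_i^T$. Differentiating $M^{-1}$ gives
$$\dot b_i=-b_iy_i,\qquad\ddot b_i=b_i\big(2\|Yu_i\|^2-u_i^TY_2u_i\big).$$
Differentiating $w_i=c_i/\psi(b_i)$ once gives $b_i\dot w_i=\xi_i$, which is the first claim. Differentiating twice and using $\psi''\le0$ gives
$$b_i\ddot w_i\ge\beta_i\ddot c_i+2\pi_iy_i\xi_i-\alpha_i\pi_i\big(2\|Yu_i\|^2-u_i^TY_2u_i\big).$$
By (2.5),
$$\begin{aligned}\operatorname{tr}(\Omega Y_2)&=\sum\lambda_i\big(b_i\ddot w_i-\alpha_i\pi_iu_i^TY_2u_i\big)\\&\ge\sum\lambda_i\big(\beta_i\ddot c_i+2\pi_iy_i\xi_i\big)-2\operatorname{tr}((N-\Omega)Y^2).\end{aligned}$$
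The second derivative of $\log\operatorname{tr}M^{-1}$ is at most $2\operatorname{tr}(\Omega Y^2)-\operatorname{tr}(\Omega Y_2)$, and hence at most $H-\sum\beta_i\lambda_i\ddot c_i$.

Since $\varepsilon h=(1-\varepsilon)x-c$, the second derivative of the other term of (2.3) is at most $\nu\sum((1-\varepsilon)e_i-\ddot c_i)=-\nu\sum\ddot c_i$. ∎

The gain $G$ carries a factor $\varepsilon$, while neither term of $H$ does. So we must show that the two terms of $H$ nearly cancel. Put
$$\tilde N=N+\nu I,\qquad\eta_i=\lambda_i+\nu,\qquad\theta_i=\pi_i\lambda_i+\nu.$$
Equip the symmetric matrices with the inner product $\langle Z,Z'\rangle=\operatorname{tr}(\tilde NZZ')$ and its norm $|\cdot|$. Define elements $p_i,q_i$ of this space by
$$p_i=\frac{u_iu_i^T}{\sqrt{\eta_i}},\qquad\langle q_i,Z\rangle=\frac{\theta_i}{\sqrt{\eta_i}}\,u_i^TZu_i\quad\text{for all symmetric }Z.$$
Then $|p_i|=1$. Let $\Delta_i=|p_i-q_i|$.

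**Lemma 3.** $\sum\alpha_i\Delta_i^2\le1/\nu$.

*Proof.* We have $\langle p_i-q_i,Z\rangle=u_i^T(\tilde N-\theta_iI)Zu_i/\sqrt{\eta_i}$ and $\|\tilde N^{1/2}Zu_i\|\le|Z|$. By Cauchy–Schwarz and $\nu\le\theta_i\le\eta_i$,
$$\Delta_i^2\le\frac{\|\tilde N^{-1/2}(\tilde N-\theta_iI)u_i\|^2}{\theta_i}\le\frac{(1-\pi_i)\lambda_i}{\nu}+\theta_iu_i^T\tilde N^{-1}u_i-1.$$
Equation (2.5) gives $\sum\alpha_i\theta_iu_iu_i^T=N-\Omega+\nu P$. Thus
$$\sum\alpha_i\big(\theta_iu_i^T\tilde N^{-1}u_i-1\big)=\operatorname{tr}\big(N\tilde N^{-1}(I-P)\big)-\operatorname{tr}(\tilde N^{-1}\Omega)\le\frac{\operatorname{tr}(N(I-P))}{\nu}.$$
Taking the trace of (2.5) gives $\operatorname{tr}(N(I-P))=1-\sum\alpha_i(1-\pi_i)\lambda_i$. Adding the two contributions proves the lemma. ∎

We can now show that $\Psi$ has a descent curve within the current face as long as $X>1$.

**Theorem 1.** *Assume that $\Psi(x)\le\Psi_{\max}$ and $X>1$. Then there are $d,e\in\mathcal T(x)$ with $d\ne0$ and $\|e\|\le\sum d_i^2/(1-x_i)$ such that*
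$$d^T\nabla^2\Psi(x)\,d+\nabla\Psi(x)^Te\le-\|d\|^2/n.$$

*Proof.* The proof has four steps. Since $1+\sum h(x_i)\le2X$, Lemma 3 and (2.1) give
$$\sum\alpha_i\Delta_i^2\le2\gamma^2X,\qquad\sum x_i\beta_i\Delta_i^2\le4\gamma^2X. \tag{2.6}$$

**Step 1. A large space of directions.** Call $i\in F$ *regular* if $\beta_i\Delta_i^2\le\tau^2$, and *irregular* otherwise. Let $m$ be the number of regular elements, and let $R=\max\{X,m/2\}$. By (2.6), the total $x$-mass of the irregular elements is at most $4\gamma^2X/\tau^2\le4a_0^2\varepsilon^4R$.

For a layer or the remainder, let $a$ be its mass, $g$ its number of regular elements, and $f$ the mass of its irregular elements. Then $g\ge a-f$. Call a layer *degenerate* if $f<\varepsilon^2$ and $g=a$. In a degenerate layer,
$$\sum_{i\text{ regular}}(1-x_i)=f>0. \tag{2.7}$$

Let $\mathcal D$ be the subspace of those $d\in\mathcal T(x)$ that satisfy two conditions:

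- On the irregular elements of each degenerate layer $L$, we have $d_i=\omega_Lx_i$ for some scalar $\omega_L$.
- On all other irregular elements, $d_i=0$.

The parts of $F$ contribute to $\dim\mathcal D$ as follows.

- The remainder contributes $g$.
- A degenerate layer contributes $g=a$.
- Any other layer with $f<\varepsilon^2$ has $g\ge a+1\ge2$, because $a$ is an integer. It contributes $g-1$.
- A layer with $f\ge\varepsilon^2$ contributes at least $g-1$.

In every case the contribution is at least $\max\{a,g/2\}-2f/\varepsilon^2$. Hence
$$\dim\mathcal D\ge(1-8a_0^2\varepsilon^2)R\ge(1-\varepsilon/30)R. \tag{2.8}$$

**Step 2. A lower bound on $G$.** Given $d\in\mathcal D$, set $e=0$ outside the degenerate layers. In a degenerate layer $L$, let $E_L$ be the sum of $d_i^2/(1-x_i)$ over its regular elements, and set
$$e_i=-\frac{d_i^2}{12(1-x_i)}\quad(i\text{ regular}),\qquad e_i=\frac{x_iE_L}{12f}\quad(i\text{ irregular}).$$
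Then $e\in\mathcal T(x)$, $\sum e_i=0$, and the stated bound on $\|e\|$ holds. The regular coordinates of $d$ in $L$ sum to $-\omega_Lf$. So Cauchy–Schwarz and (2.7) give $E_L\ge\omega_L^2f$.

Recall that $\dot c_i=c'(x_i)d_i$ and $\ddot c_i=c''(x_i)d_i^2+c'(x_i)e_i$. By (2.1), (2.2) and (2.7), every $i\in F$ satisfies
$$\ddot c_i\ge\tfrac12c''(x_i)d_i^2\ge\tfrac\varepsilon8\max\{d_i^2,\dot c_i^2\}.$$
An irregular element of a degenerate layer also satisfies
$$\ddot c_i\ge\frac{c'(x_i)\,\omega_L^2x_i}{12}\ge\frac{\dot c_i^2}{12x_i}.$$
Define
$$z_i=\sqrt{\beta_i\eta_i}\,\dot c_i,\qquad\|z\|_x^2=\sum_{i\text{ regular}}z_i^2+\sum_{i\text{ irregular}}\frac{z_i^2}{x_i}.$$
Since $\beta_i\lambda_i+\nu\ge\max\{\beta_i\eta_i/2,\nu\}$, we obtain
$$G\ge\frac\varepsilon{16}\|z\|_x^2,\qquad G\ge\frac{\varepsilon\nu}8\|d\|^2. \tag{2.9}$$

**Step 3. Rewriting $H$.** Put $\kappa_i=\alpha_i\pi_i\eta_i/\theta_i$. Then $\kappa_i\le\alpha_i$, since $\pi_i\eta_i\le\theta_i$. Define four linear maps with values in the symmetric matrices:
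$$\begin{aligned}\mathcal AY&=\sum\kappa_i\langle q_i,Y\rangle\,p_i,&\mathcal Bz&=\sum\sqrt{\beta_i}\,z_i\,p_i,\\ \mathcal A'Y&=\sum\kappa_i\langle q_i,Y\rangle\,(p_i-q_i),&\mathcal B'z&=\sum\sqrt{\beta_i}\,z_i\,(p_i-q_i).\end{aligned}$$
Since $\operatorname{tr}Y^2=\sum y_i\xi_i$, we have
$$H=2|Y|^2-2\sum\theta_iy_i\xi_i=2\sum\sqrt{\eta_i}\,\xi_i\langle p_i-q_i,Y\rangle.$$
Also $\sqrt{\eta_i}\,\xi_i=\sqrt{\beta_i}\,z_i+\kappa_i\langle q_i,Y\rangle$. Therefore
$$Y=\mathcal Bz+\mathcal AY,\qquad H=2\langle Y,\mathcal B'z+\mathcal A'Y\rangle. \tag{2.10}$$

We have $|q_i|\le1+\Delta_i$, and (2.6) gives $\sum\alpha_i\Delta_i\le\sqrt2\,\gamma X$. Together with (2.4), this bounds the nuclear norms:
$$\|\mathcal A\|_*\le\sum\alpha_i(1+\Delta_i)\le(1-\varepsilon/3)R,\qquad\|\mathcal A'\|_*\le\sum\alpha_i\Delta_i(1+\Delta_i)\le2\gamma R.$$
With the norm $\|\cdot\|_x$ on the domain, the Hilbert–Schmidt norms satisfy
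$$\|\mathcal B\|_{HS}^2\le2(m+X)\le6R,\qquad\|\mathcal B'\|_{HS}^2\le\tau^2m+4\gamma^2X\le6\tau^2R.$$

**Step 4. Counting dimensions.** At most $(1-\varepsilon/6)R$ singular values of $\mathcal A$ exceed $1-\varepsilon/6$. The maps $\mathcal A'$, $\mathcal B$ and $\mathcal B'$ each have at most $\varepsilon R/30$ singular values above $60\gamma/\varepsilon$, $\sqrt{180/\varepsilon}$ and $\tau\sqrt{180/\varepsilon}$, respectively.

Both $Y$ and $z$ are linear in $d$ and independent of $e$. Require them to be orthogonal to the corresponding right singular vectors. This imposes at most $(1-\varepsilon/15)R$ linear conditions on $d$. By (2.8), some nonzero $d\in\mathcal D$ satisfies them all.

For this $d$, the first identity of (2.10) gives
$$|Y|\le\frac6\varepsilon|\mathcal Bz|\le\frac6\varepsilon\sqrt{\frac{180}\varepsilon}\,\|z\|_x.$$
The second identity then gives
$$H\le\Big(\frac{2160\,\tau}{\varepsilon^2}+\frac{777600\,\gamma}{\varepsilon^4}\Big)\|z\|_x^2\le\frac\varepsilon{32}\|z\|_x^2\le\frac G2.$$
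By Lemma 2 and (2.9), $\ddot\Psi\le-G/2\le-\varepsilon\nu\|d\|^2/16$. Finally, $\varepsilon\nu\ge\Gamma/(2n)\ge16/n$. ∎

### 2.1 Smoothness of Function $\Psi(x)$

Let $\rho=\big(n(2/\zeta+n\Gamma)\big)^{-2}$, which is an inverse polynomial in $n/\varepsilon$. Call $x$ *clean* if $\rho\le x_i\le1-\rho^2$ for all $i\in F$. The next lemma is proved in Appendix A.

**Lemma 4.** *Wherever they are defined, $M$ and $\Psi$ are smooth in the fractional coordinates. There is a bound $L_0=\mathrm{poly}(n/\varepsilon)\ge1$ on all unit directional derivatives of $\Psi$ of orders one to three, valid within distance $\rho^2/2$ of a clean point.*

## 3 Rounding Method with Leverage Capacities

The method decreases $\Psi$ within the current face by gradient steps and negative curvature steps. Coordinates that come very close to $0$ or $1$ are rounded directly.

**Algorithm 1.** Start from $x=x^0$ and repeat the following steps.

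1. While $x$ is not clean, apply the first applicable rule.
   - (a) If $0<x_i<\rho$ for some $i$, set $x_i=0$.
   - (b) If $1-\rho^2<x_i<1$ for some $i$, set $x_i=1$ and multiply all other fractional coordinates by $1-\rho$.
2. If $X\le1$, return $J$.
3. Let $g$ be the projection of $\nabla\Psi(x)$ onto $\mathcal T(x)$. If $\|g\|\ge\rho^2/(2n)$, set $d=-g/\|g\|$. Otherwise, let $d$ be a unit vector of $\mathcal T(x)$ that minimizes $d^T\nabla^2\Psi(x)d$, with its sign chosen so that $g^Td\le0$.
4. Replace $x$ by $x+td$, where $t$ is the largest number in $[0,t_0]$ with $x+td\in\mathcal P$, and $t_0=\rho^2/(4nL_0)$.

**Lemma 5.** *If $\Psi(x)\le\Psi_{\max}$, one application of rule (a) or (b) keeps $x$ in $\mathcal P$ and increases $\Psi$ by at most $1/n$.*

*Proof.* Let $x'$ be the new point. Rule (a) clearly preserves feasibility. For rule (b), consider a set $A$ containing $i$. If $A$ contains another fractional element, that coordinate decreases by at least $\rho^2$, so $x'(A)\le x(A)$. Otherwise, $x'(A)=\lceil x(A)\rceil\le\mathrm{rk}(A)$.

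Let $M=M(x)$. Under rule (a), the deleted term is at most $\alpha_iM\preceq\rho M$. Under rule (b), the coefficient of $v_iv_i^T$ rises to $1/\varepsilon$. For the other fractional elements, $\sqrt{1-x_j}$ increases by at most $\sqrt\rho$. The formula for $c$ then gives
$$c(x_j')\ge\frac{1-\rho}{1+\sqrt\rho}\,c(x_j)=(1-\sqrt\rho)\,c(x_j),\qquad h(x_j')\le h(x_j)+\sqrt\rho.$$
In both cases, $\Theta_{x'}(M)\succeq(1-\sqrt\rho)M$. By Lemma 1, $\Psi$ increases by at most $2\sqrt\rho/\zeta+\Gamma n\sqrt\rho=1/n$. ∎

### 3.1 Initialization

By (1.4), (2.1) and $\psi(\|v_i\|^2)\le1+\varepsilon$,
$$\Theta_{x^0}(I)\succeq\frac{(1-\frac32\varepsilon)(1+4\varepsilon)}{1+\varepsilon}I\succeq I.$$
Lemma 1 gives $M(x^0)\succeq I$. Hence
$$\Psi(x^0)\le\Psi_{\max}-2. \tag{3.1}$$

## 4 Conditioning and Complexity Analysis

**Theorem 2.** *Under assumption (1.4), Algorithm 1 can be implemented deterministically in $\mathrm{poly}(n,1/\varepsilon)$ operations. It returns an independent set $J$ with*
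$$\sum_{i\in J}v_iv_i^T\succeq(2n)^{-C/\varepsilon^9}I.$$

*Proof.* We first assume exact derivatives. Appendix B shows that inverse polynomial accuracy suffices and can be obtained in polynomial time.

**Step 1. Each move decreases $\Psi$.** Suppose that $\Psi(x)\le\Psi_{\max}$ before the move. If $\|g\|\ge\rho^2/(2n)$, Lemma 4 gives, for $0\le t\le t_0$,
$$\Psi(x+td)-\Psi(x)\le-\frac{t\rho^2}{2n}+\frac{L_0t^2}2\le-\frac{t^2}{8n}.$$
Otherwise, consider the pair from Theorem 1. Since $x$ is clean, it satisfies $\|e\|\le\|d\|^2/\rho^2$. So the least eigenvalue of the Hessian on $\mathcal T(x)$ is at most $-1/(2n)$. For the direction chosen by the algorithm,
$$\Psi(x+td)-\Psi(x)\le-\frac{t^2}{4n}+\frac{L_0t^3}6\le-\frac{t^2}{8n}.$$
Each application of (a) or (b) makes a coordinate permanently integral, so there are at most $n$ of them. By (3.1), Lemma 5 and induction, $\Psi\le\Psi_{\max}-1$ throughout.

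**Step 2. The number of moves.** A move with $t<t_0$ lowers the dimension of the current face. Only rules (a) and (b) can raise this dimension. Hence there are at most $n(n+1)$ such moves.

Every other move lowers $\Psi$ by at least $t_0^2/(8n)$. Since $M\preceq(n/\varepsilon)I$, we have $\Psi\ge-\log(n/\varepsilon)$. So the total number of moves is $\mathrm{poly}(n/\varepsilon)$.

**Step 3. The output.** At termination $X\le1$, and (2.4) gives $\operatorname{tr}P\le1-\varepsilon/2$. Thus
$$\frac1\varepsilon\sum_{i\in J}v_iv_i^T=M^{1/2}(I-P)M^{1/2}\succeq\frac\varepsilon2M\succeq\frac\varepsilon2e^{-\Psi_{\max}}I.$$
The claim follows from $\Gamma=a_0^{-4}\varepsilon^{-9}$ and $r\le n$. ∎

## 5 Finding the Index Sets

We return to problem (1.1). Reducing the support before rounding makes the dependence on $n$ optimal.

**Theorem 3.** *Let $U\in\mathbb R^{n\times r}$ have rank $r$ and satisfy (1.3) with $0<\varepsilon\le1/2$. In $\mathrm{poly}(n,1/\varepsilon)$ operations, one can deterministically find an independent set $S$ with $|S|=r$ and*
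$$\sigma_r(U_S)\ge(2r)^{-C/\varepsilon^9}\,\frac{\sigma_r(U)}{\sqrt n}.$$

*Proof.* Replacing $U$ by $U(U^TU)^{-1/2}$, we may assume that $U^TU=I$. Let $a_i^T$ be the rows, so that $\ell_i=\|a_i\|^2$.

Discard the rows with $\ell_i<\varepsilon/(2n)$. For the other rows, put $v_i=a_i/\|a_i\|$ and $x_i=\ell_i/(1-\varepsilon)$. Then $x\in\mathcal P$, $\sum_ix_i\le2r$, and
$$\sum_ix_iv_iv_i^T\succeq\frac{1-\varepsilon/2}{1-\varepsilon}I\succeq(1+\varepsilon/2)I.$$

While $\dim\mathcal T(x)>r(r+1)/2$, choose a nonzero $d\in\mathcal T(x)$ with $\sum_id_iv_iv_i^T=0$, and move along it to the boundary of the face. This happens at most $n$ times. It preserves $\sum_ix_iv_iv_i^T$, and therefore also its trace $\sum_ix_i$. Every layer has at least two elements, so at the end $|F|\le2\dim\mathcal T(x)\le r(r+1)$. The support of $x$ then has at most $r^2+3r\le4r^2$ elements.

Apply Theorem 2 to this support with $\varepsilon/8$ in place of $\varepsilon$. The greedy removal algorithm of [2] selects $r$ out of any $n'$ spanning vectors in polynomial time, and reduces $\lambda_{\min}(\sum v_iv_i^T)$ by a factor of at most $r(n'-r+1)$. Applied to $J$, it gives an independent set $S$ of size $r$ with $\sum_{i\in S}v_iv_i^T\succeq(2r)^{-C/\varepsilon^9}I$. Since $a_ia_i^T\succeq\frac\varepsilon{2n}v_iv_i^T$, the theorem follows. ∎

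The factor $1/\sqrt n$ is necessary already for a single constant column.

**Corollary 4.** *Let $0<\varepsilon\le1/2$, and suppose that all leverage scores of $U$ are at most $(1-\varepsilon)/k$. In deterministic polynomial time, one can find pairwise disjoint sets $S^1,\dots,S^k$ of size $r$ with*
$$\min_j\sigma_r(U_{S^j})\ge(2kr)^{-C/\varepsilon^9}\,\frac{\sigma_r(U)}{\sqrt n}.$$

*Proof.* Apply Theorem 3 to the block diagonal matrix with $k$ copies of $U$. Use the partition matroid that allows one copy of each row. Condition (1.3) holds, and a nonsingular selection takes exactly $r$ rows from each block. ∎

A different matroid gives a quantitative form of the Rado–Horn partition of a frame into linearly independent sets.

**Corollary 5.** *Let $U^TU=I$, $k\ge2$ and $0<\varepsilon\le1/2$, and suppose that all $\ell_i\ge(1+\varepsilon)/k$. In $\mathrm{poly}(n,k,1/\varepsilon)$ operations, one can partition the rows into $T^1,\dots,T^k$ with $U_{T^j}U_{T^j}^T\succeq(2kn)^{-C(k/\varepsilon)^9}I$ for every $j$.*

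*Proof.* The case $n=r$ is trivial. Otherwise, complete $U$ to an orthogonal matrix $[U,W]$. Apply Theorem 3 to $k$ diagonal copies of $W$, allowing at most $k-1$ copies of each row. Condition (1.3) holds with $\varepsilon/k$.

Each row is missing from at least one of the resulting sets $S^j$. Assign it to the corresponding $T^j$. Then $U_{T^j}U_{T^j}^T=I-W_{T^j}W_{T^j}^T$ and $\|W_{T^j}\|_2^2\le1-\sigma_{n-r}^2(W_{S^j})$. ∎

### 5.1 Comparison to Earlier Guarantees

Table 1 compares the guarantees for problem (1.2). For small $\delta$, the Kadison–Singer bounds are stronger than ours. Corollary 4 extends polynomial conditioning, with a polynomial time algorithm, to the whole range $\delta<1/2$.

*Table 1. Two disjoint index sets, for a fixed leverage bound $\delta$.*

| Method | Range | Bound on (1.2) divided by $\sigma_r(U)$ | Polynomial time |
|---|---|---|---|
| Interlacing polynomials [5, 6] | $\delta<1/4$ | $\Omega(1/\sqrt{rn})$ | existence only |
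| Kadison–Singer algorithm [9] | $\delta<0.088$ | $\Omega(1/\sqrt{rn})$ | yes |
| Determinant maximization [13] | $\delta<1/2$ | $r^{-O(r)}/\sqrt n$ | yes |
| Corollary 4 | $\delta<1/2$ | $r^{-O(1)}/\sqrt n$ | yes |

### 5.2 Consequence for the Accelerated Gradient Method

Let $f$ be restricted $\mu$-strongly convex and $L$-smooth, with minimizer $X^*=U^*U^{*T}$. The local rate in [1, Section 4] is $1-\frac16\sqrt{\mu_g/L_g}$ per iteration, where
$$\mu_g=\frac{\mu\,\sigma_r^2(U^*)\min_j\sigma_r^2(U^*_{S^j})}{25\|U^*\|_2^2},\qquad L_g=38L\|U^*\|_2^2+2\|\nabla f(X^*)\|_2.$$

Suppose that the initializer $U^0$ has leverage scores at most a fixed $\delta<1/2$. Let $s$ be the lower bound that Corollary 4 gives for $U^0$. If $\|U^0-U^*\|_2\le s/2$, the computed sets satisfy $\sigma_r(U^*_{S^j})\ge s/2$. Under the remaining hypotheses of [1], the error then shrinks by a constant factor every
$$(2r)^{O(1)}\sqrt n\ \frac{\|U^*\|_2^2}{\sigma_r^2(U^*)}\sqrt{\frac{L+\|\nabla f(X^*)\|_2/\|U^*\|_2^2}{\mu}}$$
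iterations. This has the dependence on $n$ and $L/\mu$ stated in [1], with $\sqrt r$ replaced by a power of $r$. It needs no assumption on the rows that remain after $S^1$ is removed.

## 6 The Necessity of the Slack

The loss in Theorems 2 and 3 must grow as the slack shrinks, even when the constraint only asks for one vector from each of a collection of pairs.

**Theorem 6.** *Let $q\ge2$ and $m\ge1$ be integers, and let $r=1+7q(2^m-1)$. There are at most $3r$ unit vectors in $\mathbb R^r$, a partition matroid and a point $x\in\mathcal P$ with $\sum_ix_iv_iv_i^T\succeq(1+\frac1{6q})I$, such that every independent set $J$ satisfies*
$$\lambda_{\min}\Big(\sum_{i\in J}v_iv_i^T\Big)\le4\cdot2^{-(q-1)m}.$$

*Proof.* Build a rooted tree from $m$ generations of paths, each with $q$ edges. Seven paths start at the root. Two paths start at the end of each path that is not in the last generation. The tree has $r$ vertices, which index the standard basis vectors $\mathbf e_t$.

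Give the successive edges of each path the parameters $a=\frac16+\frac j{6q}$ for $j=0,\dots,q-1$. An edge from a parent $p$ to a child $t$ carries the two vectors
$$\sqrt a\,\mathbf e_p\pm\sqrt{1-a}\,\mathbf e_t.$$
Both have $x_i=1/2$, and the matroid allows one of them. Each leaf $t$ also carries an unconstrained vector $\mathbf e_t$ with $x_i=1$.

The matrix $\sum_ix_iv_iv_i^T$ is diagonal. Its entry is $7/6$ at the root, at least $5/3$ at a leaf, and $1+\frac1{6q}$ at every other vertex.

Extend $J$ so that it contains one vector from each edge. Let $y$ equal $1$ at the root, and extend it down the tree so that it is orthogonal to every selected edge vector. Since $a<1/3$, each edge satisfies $y_t^2\le y_p^2/2$. Only the $7\cdot2^{m-1}$ leaf vectors can contribute to $\sum_{i\in J}(v_i^Ty)^2$, and each contributes at most $2^{-qm}$. Since $\|y\|\ge1$, the claim follows. ∎

When $2^m\ge7q$, we have $r\le4^m$, so the bound is at most $4r^{-(q-1)/2}$. This is $r^{-\Omega(1/\varepsilon)}$ for slack $\varepsilon=\Theta(1/q)$. When $m=1$, the slack is $\Theta(1/r)$ and the bound is $2^{-\Omega(r)}$.

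The matrix with rows $\sqrt{x_i}\,v_i^T$ has $\sigma_r\ge1$ and satisfies (1.3) with $\varepsilon=1/(6q+1)$. So both conclusions apply to Theorem 3 as well.

## 7 Conclusions

Any fixed slack in the leverage condition suffices to find a polynomially conditioned square submatrix under an arbitrary matroid constraint, deterministically and in polynomial time. This provides the two index sets required in [1] for every fixed leverage bound below $1/2$. Our constants are large, and the result is theoretical.

Two questions remain. 1. What is the optimal exponent for general matroids? It lies between the orders $\varepsilon^{-1}$ and $\varepsilon^{-9}$. 2. Can the two index sets be found at a cost comparable to that of selecting one?

## Appendix A

**Proof of Lemma 1.** If the vectors span, $\Theta_x$ maps the positive definite cone into itself and preserves its order. For $0<s\le1$ we have $\psi(b/s)\le s^{-(1-\zeta)}\psi(b)$, and so
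$$\Theta_x(sZ)\succeq s^{1-\zeta}\Theta_x(Z).$$
Thus $\Theta_x$ is a $(1-\zeta)$-contraction for the Thompson metric
$$\mathrm{dist}(Z,Z')=\min\{t:e^{-t}Z\preceq Z'\preceq e^tZ\}.$$
This metric is complete, which gives existence and uniqueness.

If $\Theta_x(Z)\succeq aZ\succ0$, the vectors span. With $s=a^{1/\zeta}$, we get $\Theta_x(sZ)\succeq sZ$. The iterates starting at $sZ$ therefore increase to $M(x)$. ∎

**Proof of Lemma 4.** Regard $\phi=(\log w_i)_{i\in F}$ as free variables that determine $M$ and the $b_i$. The fixed point equations are
$$\phi_i+(1-\zeta)\log(\varepsilon+b_i(\phi))=\log c(x_i),\qquad i\in F. \tag{A.1}$$
We have $\partial\log b_i/\partial\phi_j=-\alpha_j(u_i^Tu_j)^2$ and $\sum_j\alpha_j(u_i^Tu_j)^2\le1$. So the Jacobian of the left side of (A.1) has an inverse of $\ell_\infty$ operator norm at most $1/\zeta$. The implicit function theorem gives smoothness.

By the Cauchy–Binet formula, $\varepsilon+b_i$ and $\operatorname{tr}M^{-1}$ are ratios of multiaffine polynomials in $w$ with nonnegative coefficients. The partial derivatives of their logarithms with respect to $\phi$ are therefore differences of joint cumulants of $\{0,1\}$-valued random variables. For orders one to three, these are bounded by an absolute constant.

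In the stated neighborhood, the first three derivatives of $\log c$ and $h$ are bounded by $\mathrm{poly}(1/\rho)$. Differentiating (A.1) and (2.3) three times gives a bound that is polynomial in $n$, $1/\zeta$, $1/\rho$ and $\Gamma$. ∎

## Appendix B

We justify the use of approximate derivatives in Theorem 2. During the algorithm,
$$e^{-\Psi_{\max}}I\preceq M\preceq(n/\varepsilon)I.$$
By the contraction property, iterating $\Theta_x$ from $I$ computes $\phi$ to any inverse polynomial accuracy in polynomially many steps.

Implicit differentiation of (A.1) expresses the gradient and Hessian of $\Psi$ in terms of $\phi$. By the proof of Lemma 4, these expressions have polynomial Lipschitz constants. So the gradient, the Hessian and a minimizing Rayleigh quotient can be computed within any inverse polynomial error $\vartheta$. The space $\mathcal T(x)$ and the step length are computed exactly, so feasibility is unaffected.

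With these errors, each move changes $\Psi$ by at most $-t^2/(8n)+C\vartheta/\rho^2$. Choose $\vartheta$ so that the last term is at most $t_0^2/(16n)$. Full moves still lower $\Psi$ by at least $t_0^2/(16n)$. The at most $n(n+1)$ short moves add less than $1$ in total. Hence $\Psi\le\Psi_{\max}$ throughout, and the rest of the proof is unchanged.
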